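# The VC Dimension of Quantum Circuit Learning with the One-Dimensional Hardware-Efficient Ansatz

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen et al. studied quantum classifiers in which each of $d$ features is encoded on $n/d$ qubits by the arcsine–arccosine map, processed by $L$ layers of the one-dimensional controlled-Z hardware-efficient ansatz, and read out through a linear combination of $d$ single-qubit expectation values. They placed the VC dimension between $2$ and a light-cone bound that is at most $(2n/d+1)^{2d}$. For the same noiseless model, we determine the VC dimension up to absolute constant factors, for all $n\ge3$, all $d$ dividing $n$, and all $L\ge1$. Its order is
$$\min\{D(\mu)^d,\ L\min(n,d+L)\log(2L)\},$$
where $\mu=\min(n/d,\lceil(2L+1)/d\rceil)$, $D(k)=(k+1)^2$ for $k\le5$, and $D(k)=12k-24$ for $k\ge5$. For an unrestricted variational unitary and $n/d\ge3$, the VC dimension is exactly $D(n/d)^d$. The formula also locates the depth at which the capacity saturates. For fixed $d\ge3$ this depth has order $n^{d-1}/\log n$, far beyond the depth at which the light cone covers the device. The lower bounds concern signs of exact expectation values and assert no margin.

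**CCS Concepts:** • Computing methodologies → Machine learning;

**Additional Key Words and Phrases:** VC dimension, quantum circuit, hardware-efficient ansatz, overfitting

## 1 INTRODUCTION

### 1.1 Background

Quantum circuit learning (QCL) encodes classical data in a quantum state, applies a trainable unitary, and predicts from expectation values [1]. On present devices, a common choice of unitary is the hardware-efficient ansatz (HEA), which alternates single-qubit rotations with a fixed entangling layer [2]. Mitarai et al. [1] suggested that unitarity may protect such models from overfitting. The Vapnik–Chervonenkis (VC) dimension $d_{VC}$ offers a precise test of this idea, because it determines the number of examples needed for distribution-free learning.

Chen et al. [3] analyzed the controlled-Z ansatz on a ring with $n$ qubits, $d$ features and depth $L$. They proved
$$2\le d_{VC}\le\Big(2\min\Big(\frac nd,\Big\lceil\frac{2L+1}{d}\Big\rceil+1\Big)+1\Big)^{2d}.\tag{1}$$
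The right-hand side stops growing by depth $n/2$, and they took this saturation as evidence of automatic regularization. To decide whether the VC dimension itself saturates there, one needs a matching lower bound. The scaling of the lower bound was left open in [3].

### 1.2 Our Results

We close the gap in (1) up to absolute constants, with the same encoding, ansatz and readout (Theorem 1). Two quantities govern the answer. One is the dimension of a function space containing the model. We compute it exactly, which lowers the exponent $2d$ in (1) to $d$. The other is the number of angles in the light cones, multiplied by $\log(2L)$. Our main contribution is to show that the smaller of the two is always attained, logarithm included.

We also find the exact VC dimension for an unrestricted variational unitary when $n/d\ge3$ (Theorem 2), and the order of the saturation depth (Corollary 3). This depth has order $n$ for $d\le2$, order $n^{d-1}/\log n$ for fixed $d\ge3$, and order $4^n/n^2$ for $d=n$.

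### 1.3 Related Works

Chen et al. [4] extend the upper bound of [3] to data re-uploading circuits and construct a linear lower bound. Gil Vidal and Theis [5] and Schuld et al. [6] describe the function spaces produced by repeated encodings, and Caro et al. [7] derive encoding-dependent generalization bounds. Gyurik et al. [8] bound the VC dimension through the ranks of the observables. Caro and Datta [9] prove a pseudo-dimension bound $O(T\log T)$ for a fixed architecture with $T$ two-qubit gates. The second term of our upper bound follows from their argument and the light cone of [3], and we claim no novelty for that step.

Caro et al. [10] give generalization bounds governed by $T\log T$ for $T$ trainable gates. A result reported by Senge [11, Section 10.30.1] shows that this logarithm is necessary, even at constant margin, in the worst case over architectures and data. In our problem neither the architecture nor the encoding can be chosen. Every gate counts toward the depth, every input is a product state, and no auxiliary qubits are supplied.

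Yuan et al. [12] obtain optimal depths for unitary synthesis and state preparation on a line. Lemma 3 below is a variant of their depth–space trade-off. Lemma 4 saves a further logarithmic factor when only signs are prescribed, using Lupanov's idea of grouping equal rows of a truth table [13]. We also borrow linear combinations of unitaries [14], the counter gadget of Low and Wiebe [15], Fourier addition [16], swap networks [17], and compression of symmetric states [18]. Our reference qubits play the same role as those used to simulate complex quantum systems by real ones [19].

### 1.4 Organization

Section 2 fixes the model and recalls two counting tools. Section 3 states the results and discusses saturation and overfitting. Section 4 concludes. All proofs are in Appendix A.

## 2 METHODS

Logarithms have base two. Constants in $O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise.

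### 2.1 Circuit Ansatz

Let $n\ge3$, let $d$ divide $n$, and put $m=n/d$. Write $R_P(\theta)=e^{-i\theta P/2}$. A number $x\in[-1,1]$ is encoded as
$$|\psi(x)\rangle=R_Z(\arccos x^2)\,R_Y(\arcsin x)|0\rangle .$$
This state has Bloch vector
$$(\xi,\eta,\zeta)=\big(x^3,\ x\sqrt{1-x^4},\ \sqrt{1-x^2}\big).\tag{2}$$
In particular, $x=0$ gives $|0\rangle$ and $x=\pm1$ gives $|\pm\rangle$, up to phases. A data point $\boldsymbol x\in[-1,1]^d$ is encoded as $|\Psi(\boldsymbol x)\rangle=\bigotimes_{j=0}^{n-1}|\psi(x_{j\bmod d})\rangle$.

The HEA of depth $L$ is
$$W=U_{\rm loc}^{(L)}U_{\rm ent}\cdots U_{\rm loc}^{(1)}U_{\rm ent}U_{\rm loc}^{(0)},\qquad U^{(l)}_{\rm loc}=\bigotimes_{j=0}^{n-1}R_Z(\theta^Z_{j,l})R_Y(\theta^Y_{j,l}).$$
Here $U_{\rm ent}$ is the product of controlled-Z gates over the edges of the ring (periodic boundary condition) or of the path $0,1,\dots,n-1$ (open boundary condition). In the *general ansatz*, $W$ is any unitary.

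### 2.2 Problem Formulation

As in the VC analysis of [3], the model functions are
$$f(\boldsymbol x)=\sum_{i=0}^{d-1}\gamma_i\langle Z_i\rangle,\qquad \langle Z_i\rangle=\langle\Psi(\boldsymbol x)|W^\dagger Z_iW|\Psi(\boldsymbol x)\rangle,\qquad \gamma_i\in\mathbb R .$$
A classifier reports whether $f(\boldsymbol x)>b$. Our upper bounds allow a trainable threshold $b$, and our lower bounds use $b=0$. The results therefore hold under either convention.

### 2.3 VC Dimension

A finite set is *shattered* if the classifiers realize all of its labelings, and $d_{VC}$ is the largest size of a shattered set. We use two known facts.

**(F1)** If $V$ is a real vector space of functions, the classifiers $[g>0]$, $g\in V$, have VC dimension $\dim V$ [20].

**(F2)** If $N\ge p$, then $N$ real polynomials of degree at most $\Delta\ge1$ in $p$ variables take at most $(8e\Delta N/p)^p$ sign vectors in $\{-1,0,1\}^N$ [21, Corollary 2.1].

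## 3 RESULTS AND DISCUSSION

### 3.1 Determination of the VC Dimension

Define
$$D(k)=\begin{cases}(k+1)^2,&1\le k\le5,\\ 12k-24,&k\ge5,\end{cases}\qquad \mu=\min\Big(m,\Big\lceil\frac{2L+1}d\Big\rceil\Big),$$
and
$$\Phi=\min\big\{D(\mu)^d,\ \ L\min(n,d+L)\log(2L)\big\}.$$

**Theorem 1.** *There are absolute constants $c_1,c_2>0$ such that, for all $n\ge3$, all $d$ dividing $n$, all $L\ge1$, and either boundary condition, the HEA classifiers of Section 2 satisfy*
$$c_1\Phi\le d_{VC}\le c_2\Phi .$$

**Theorem 2.** *For the general ansatz, with the encoding and readout of Section 2,*
$$c_1D(m)^d\le d_{VC}\le D(m)^d.$$
*The upper bound is an equality if $(m+1)^d\le2^{n-1}$, and in particular if $m\ge3$.*

Table 1 lists the main cases. As a numerical example, take $d=2$ and $n=6,8,10$. The general bounds of [3] are $2401$, $6561$ and $14641$, while the exact values are $256$, $625$ and $1296$.

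**Table 1. Comparison of VC dimension bounds**

| Ansatz | Upper bound in [3] | This work |
|---|---|---|
| General, $m\ge3$ | $(2m+1)^{2d}$ | exactly $D(m)^d$ |
| HEA, $d\le2$ | $O(\min(n,L)^{2d})$ | $\Theta(\min(n,L)^d)$ |
| HEA, fixed $d\ge3$ | $O(\min(n,L)^{2d})$ | $\Theta(\min\{n^d,\ L\min(n,L)\log 2L\})$ |
| HEA, $d=n$ | $9^n$ | $\Theta(\min\{4^n,\ nL\log 2L\})$ |

*Note:* The lower bound in [3] is $2$ in every row. Only in the third row do the constants depend on $d$.

The lower bound rests on a lookup circuit. A trigonometric polynomial of degree $J$ can be negative on any prescribed $J$ of $K$ equally spaced points and positive on the others. Its $O(J)$ coefficients thus store about $J\log(K/J)$ bits. We multiply many such polynomials coherently, keeping a constant fraction of the line busy, so that each gate stores logarithmically many labels. Further constructions let the encoded data address this table, although their states are far from orthogonal and occupy all the qubits.

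### 3.2 Saturation of the VC Dimension

Put $M=D(m)^d$ and
$$L_*=\begin{cases}n,&d\le2,\\ M/(n\log M),&d\ge3.\end{cases}$$

**Corollary 3.** *Under the assumptions of Theorem 1:*

1. *If $L\ge L_*$, then $d_{VC}=\Theta(M)$.*
2. *If $L\le\varepsilon L_*$ with $0<\varepsilon\le1$, then $d_{VC}=O(\varepsilon M)$.*
3. *If $d\ge3$ and $L\le L_*$, then $d_{VC}=\Theta(L\min(n,d+L)\log 2L)$.*

For one or two features, which covers the experiments in [3], the light cone predicts the correct order of the saturation depth. From three features onward, the capacity keeps growing long after the light cone has reached every qubit. For $d=n$, the order $4^n$ is attained at depth of order $4^n/n^2$, when the circuit has only $O(4^n/n)$ angles.

### 3.3 Overfitting Issue

For sufficiently small error $\varepsilon$ and failure probability $\delta$, realizable PAC learning has optimal sample complexity $\Theta((d_{VC}+\log(1/\delta))/\varepsilon)$ [22]. By Theorem 1, for the HEA this equals
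$$\Theta\big((\Phi+\log(1/\delta))/\varepsilon\big).$$
The ceiling $M$ comes from the encoding, since it applies to every observable measured on the encoded states. For $d\ge3$ and $L\le L_*$, the ansatz attains the order of the sign-counting bound for polynomials with the same number of variables and the same degree. In this range, unitarity gives no distribution-free regularization beyond the light-cone restriction.

These statements concern the worst case. Our constants are not optimized, and our shattering circuits can have very small margins. They are compatible with good generalization on benign data, and they do not address training or finite-shot estimation.

## 4 CONCLUSIONS

We determined the VC dimension of the one-dimensional QCL model of [3] up to absolute constants, simultaneously in the width, depth and feature dimension. The result confirms saturation and identifies the depth at which it occurs. Natural next questions are the corresponding formula at a prescribed margin and its extension to higher-dimensional lattices.

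## A APPENDICES

We repeatedly use the elementary inequalities
$$4k\le D(k)\le12k,\qquad D(k)^d\ge4^dk^3\ge(kd)^3\quad\text{for } d\ge3.\tag{3}$$

### A.1 The Function Space and the Upper Bounds

Let $V_k$ be the space of functions on $[-1,1]$ given by expectation values of Hermitian operators in $|\psi(x)\rangle^{\otimes k}$. By the Pauli expansion, $V_k$ consists of the polynomials of degree at most $k$ in the three functions (2).

**Lemma 1.** *The monomials $\xi^i\eta^j\zeta^l$ with $j\le1$, $l\le5$ and $i+j+l\le k$ form a basis of $V_k$. Hence $\dim V_k=D(k)$.*

*Proof.* The identities
$$\eta^2=1-\xi^2-\zeta^2,\qquad \zeta^6=1-3\zeta^2+3\zeta^4-\xi^2$$
reduce first $j$ and then $l$ to the stated ranges without raising the degree. So the monomials span $V_k$.

None of $1-x^2$, $1-x^4$ and their product is a square in $\mathbb R(x)$. Therefore $1,\eta,\zeta,\eta\zeta$ are linearly independent over $\mathbb R(x)$. It remains to see that the polynomials $x^{3i}(1-x^2)^s$, with $i\ge0$ and $0\le s\le2$, are independent over $\mathbb R$. The three factors $(1-x^2)^s$ span the same space as $1,x^2,x^4$, whose exponents are distinct modulo $3$. This proves independence.

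For $k\le5$ the number of monomials is $\binom{k+2}2+\binom{k+1}2=(k+1)^2$. For $k\ge5$ it is $\sum_{j=0}^1\sum_{l=0}^5(k+1-j-l)=12k-24$. ∎

By linear algebra, any set of points whose evaluations are independent on $V_k$ extends to an *interpolation set*. This is a set of $D(k)$ points on which functions in $V_k$ take arbitrary values.

**Proof of the upper bound in Theorem 1.** Conjugation by $U_{\rm ent}$ enlarges the support of an operator by at most one site on each side. Thus $W^\dagger Z_iW$ is supported within distance $L$ of qubit $i$ and depends only on angles there. These qubits contain at most $\mu$ copies of each feature. Hence $f-b\in V_\mu^{\otimes d}$, and (F1) gives $d_{VC}\le D(\mu)^d$.

Next, $\langle Z_i\rangle$ is affine in the pair $(\cos\theta,\sin\theta)$ for each angle $\theta$. It involves at most $2(L+1)(2L+1)$ angles, and $f$ involves at most $2(L+1)\min(n,d+2L)$. Treat the sines, cosines, weights and threshold as variables. For fixed $\boldsymbol x$, the value $f(\boldsymbol x)-b$ is then a polynomial of degree $\Delta=O(L^2)$ in $p=O(L\min(n,d+L))$ variables.

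If $N\ge4p$ points are shattered, (F2) gives
$$2^{N/p}\le8e\Delta N/p\le8e\Delta\,2^{N/(2p)}.$$
Thus $N\le2p\log(8e\Delta)$, which is the second bound. ∎

**Proof of Theorem 2.** We have $f-b\in V_m^{\otimes d}$, so $d_{VC}\le D(m)^d$. The bound $c_1D(m)^d$ follows from Theorem 1 with $L$ large.

All encoded states lie in the tensor product $S$ of the $d$ symmetric subspaces, and $\dim S=(m+1)^d$. Suppose $\dim S\le2^{n-1}$. After positive rescaling, any $g\in V_m^{\otimes d}$ is the expectation of a Hermitian operator $A$ on $S$ with $\|A\|\le1$. Choose $S'\perp S$ with $\dim S'=\dim S$, and on $S\oplus S'$ take
$$\begin{pmatrix}A&\sqrt{1-A^2}\\ \sqrt{1-A^2}&-A\end{pmatrix}.$$
Extend this operator by a traceless Hermitian involution on the even-dimensional complement. The result is a traceless Hermitian involution, so it equals $W^\dagger Z_0W$ for some $W$. The model therefore contains a positive multiple of every $g\in V_m^{\otimes d}$, and (F1) gives equality. ∎

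### A.2 Computing with the Fixed Entangler

A *line circuit* consists of layers of disjoint gates, each an arbitrary unitary on one qubit or on two neighboring qubits of a path. An *odd rotation* is a gate $e^{itP}$, where $P$ is a single-qubit Pauli operator or a product of nonidentity Pauli operators on three consecutive qubits. An *odd circuit* consists of layers of odd rotations with disjoint supports. A qubit is *clean* if it is in state $|0\rangle$.

Let $\mathcal T$ be complex conjugation followed by $iY$ on each qubit. This antiunitary map reverses all Bloch vectors. For a Pauli string $P$,
$$\mathcal Te^{itP}\mathcal T^{-1}=\begin{cases}e^{itP},&P\text{ has odd weight},\\ e^{-itP},&P\text{ has even weight}.\end{cases}\tag{4}$$
For a unitary $U$ and an additional *reference qubit* $\mathsf r$, put
$$\widehat U=|0\rangle\langle0|_{\mathsf r}\otimes U+|1\rangle\langle1|_{\mathsf r}\otimes\mathcal TU\mathcal T^{-1}.$$
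The map $U\mapsto\widehat U$ respects products.

**Lemma 2.**

(a) *An odd circuit of depth $T$ is, up to a phase, an HEA unitary of depth $10T$. Every model function of depth $L$ is also a model function at all larger depths.*

(b) *On $w\ge3$ consecutive qubits, a nearest-neighbor SWAP is an odd circuit of depth $4$, and any permutation of the qubits is an odd circuit of depth $O(w)$.*

(c) *Let $U$ be a two-qubit gate whose qubits, together with $\mathsf r$, occupy three consecutive sites. For a suitable global phase of $U$, the gate $\widehat U$ is an odd circuit of depth $O(1)$.*

(d) *A line circuit of depth $T$ on $v\ge2$ qubits can be executed, up to a phase, by an odd circuit of depth $O(T+v)$ that uses and restores $v$ further clean qubits.*

*Proof.* (a) Set $U^{(0)}_{\rm loc}=I$ and group the remaining layers into pairs $U'U_{\rm ent}UU_{\rm ent}$. Since $U_{\rm ent}^2=I$, taking $U=I$ gives $U'$. By the Euler decomposition, two such pairs give any tensor product of single-qubit gates.

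For $1\le j\le n-2$ we have $U_{\rm ent}Y_jU_{\rm ent}=Z_{j-1}Y_jZ_{j+1}$. So one pair gives simultaneous rotations about such strings. With single-qubit basis changes before and after, five pairs give any odd layer. Finally, layers with zero angles appended at the end are diagonal and leave each $\langle Z_i\rangle$ unchanged.

(b) Let $S$ swap qubits 1 and 2, and let qubit 3 be adjacent to the pair. From $X_1X_2+Y_1Y_2+Z_1Z_2=2S-I$ we obtain
$$S=e^{-i\pi Z_3/4}\prod_{P\in\{X,Y,Z\}}e^{i\pi P_1P_2Z_3/4}.$$
A layer of disjoint SWAPs splits into $O(1)$ rounds in which these triples are disjoint. Odd–even transposition sorting realizes any permutation in at most $w$ SWAP layers.

(c) Up to a phase, $U$ is a product of boundedly many Pauli rotations. Replace each generator $P$ of weight two by $P\otimes Z_{\mathsf r}$ and use (4).

(d) By (b), place a clean qubit between every two neighbors. Use it as the reference for the gates on that pair. ∎

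### A.3 Lookup Circuits

We use three standard operations on a line of $O(v)$ qubits.

**(R1)** Any rearrangement of the qubits has depth $O(v)$.

**(R2)** Let $A_i$ and $B_j$ be disjoint registers of bounded size, and let $G_{ij}$ be mutually commuting gates on $A_iB_j$. Then $\prod_{i,j}G_{ij}$ has depth $O(v)$. To achieve this, move the list $(A_i)$ through the list $(B_j)$ by parallel swaps and apply $G_{ij}$ when the two registers meet.

**(R3)** A sum of $O(v)$ bits with fixed integer weights can be written, modulo $2^q$, into $q=O(v)$ clean qubits in depth $O(v+q^3)$. Apply Hadamard gates to the clean qubits, accumulate the Fourier phases by (R2), and apply the inverse Fourier transform. Its $O(q^2)$ gates each need depth $O(q)$.

A circuit *reads* a function $t:\{0,1\}^q\to[-1,1]$ if it maps $|a\rangle|0\cdots0\rangle$ to $|a\rangle|\chi_a\rangle$, where $\langle\chi_a|Z_{\rm out}|\chi_a\rangle=t(a)$ for a designated output qubit.

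**Lemma 3.** *Let $1\le q\le v$. Any diagonal unitary on $q$ qubits has a line circuit of depth $O(v+2^q/v)$ that uses and restores $O(v)$ clean qubits. Any $t:\{0,1\}^q\to[-1,1]$ can be read within the same bounds on width and depth.*

*Proof.* Let $\ell=\min(\lfloor q/2\rfloor,\lfloor\log v\rfloor)$. Split the address as $(i,j,p)$, where $i$ and $j$ have $\ell$ bits each. There are $O(1+2^q/v^2)$ values $p_0$ of $p$. We treat each in depth $O(v)$.

Take two clean lists $A$ and $B$ of $2^\ell$ qubits each. With a chain of Toffoli gates, set $A_0=[p=p_0]$. Also set $B_0=1$. For $e=0,\dots,\ell-1$, swap $A_s$ with $A_{s+2^e}$ for all $s<2^e$, controlled on bit $e$ of $i$. This moves the content of $A_0$ to $A_i$. When the bits of $i$ are placed next to $A_0$, step $e$ has depth $O(\ell+2^e)$ by (R1) and (R2). The total is $O(v)$. In the same way, move the content of $B_0$ to $B_j$.

By (R2), apply the phase required at $(i',j',p_0)$ to the state $|11\rangle$ of each pair $A_{i'}B_{j'}$. Then undo the classical computation. This proves the first claim.

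To read $t$, prepare the output qubit in $|+\rangle$, multiply its $|1\rangle$ component by $e^{i\arccos t(a)}$, and apply a Hadamard gate. ∎

The next lemma is the source of the logarithm in the lower bound.

**Lemma 4.** *Let $1\le q\le v$ and $s:\{0,1\}^q\to\{\pm1\}$. Some function $t$ with $s(a)t(a)>0$ for all $a$ can be read by a line circuit on $O(v)$ qubits of depth*
$$O\Big(v+\frac{2^q}{qv}\Big).$$

*Proof.* For bounded $q$, use Lemma 3. So let $q$ be large. Replacing $v$ by $\min(v,\lfloor2^{q/2}\rfloor)$, we may assume $v\le2^{q/2}$. Choose powers of two $G\in(v/(2q),v/q]$ and $\rho\in(q/16,q/8]$, and put
$$K=\frac{2^q}{G\rho},\qquad J=2^\rho .$$
Then $J>2^{q/16}$ and $J^2\le K\le32\cdot2^q/v$. Write the address as $(g,z,y)$, with $0\le g<G$, $z\in\mathbb Z_K$ and $0\le y<\rho$.

Divide the line into $G$ cells of width $O(q)$. Copy the address from each cell to the next by CNOT gates, in total depth $O(Gq)=O(v)$. The cells now work in parallel, with cell $g_0$ responsible for the table $s(g_0,\cdot,\cdot)$.

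*Step 1: a product with the right sign.* The *pattern* of $z$ is the row $(s(g_0,z,y))_y\in\{\pm1\}^\rho$. There are at most $J$ patterns. Partition $\mathbb Z_K$ into nonempty sets $S_1,\dots,S_R$, each of size at most $J/4$ and with constant pattern. This is possible with
$$R\le4K/J+J\le5K/J .$$
Let $\pi_\nu$ be the pattern of $S_\nu$. For small $\epsilon>0$ and any $\lambda>0$, the function
$$p_\nu(z)=\lambda\Big(\prod_{z'\in S_\nu}\sin^2\frac{\pi(z-z')}K-\epsilon\Big)$$
is negative on $S_\nu$ and positive on the rest of $\mathbb Z_K$. Each $z$ belongs to exactly one $S_\nu$. Hence
$$F(z,y)=\prod_{\nu:\ \pi_\nu(y)=-1}p_\nu(z)\tag{5}$$
is nonzero and has sign $s(g_0,z,y)$.

*Step 2: one factor as an amplitude.* Put $\omega=e^{2\pi i/K}$. The frequencies of $p_\nu$ have absolute value at most $J/4$. Also, every complex number of modulus at most one is the average of two phases. For small $\lambda$ we can therefore write
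$$p_\nu(z)=\frac1{2J}\sum_{j=0}^{J-1}\sum_{\beta=0}^1e^{i\phi_\nu(j,\beta)}\omega^{(j-J/2)z}.$$
Let $B$ be a register of $\rho+1$ qubits with basis $|j,\beta\rangle$. Let $U_\nu$ consist of Hadamard gates on $B$, the phase $e^{i\phi_\nu(j,\beta)}\omega^{(j-J/2)z}$, and Hadamard gates again. For each fixed $z$,
$$\langle0|_BU_\nu|0\rangle_B=p_\nu(z).$$

To control $U_\nu$ by a flag qubit, it suffices to control the two phases. The first is then a diagonal unitary on $\rho+2\le q$ qubits, of depth $O(q+J/q)$ by Lemma 3 with width parameter $q$. The second is a product of $O(q^2)$ gates on at most three qubits each.

*Step 3: multiplying the factors.* Prepare a qubit $\tau$ in $|+\rangle$. Start with $B$ and a counter of $q+1$ bits clean. For $\nu=1,\dots,R$, do the following.

1. Apply $U_\nu$ if $\tau=1$ and $\pi_\nu(y)=-1$, computing and uncomputing a flag for this condition.
2. Increment the counter if $B\ne0$.

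The counter cannot wrap around, because $R\le K\le2^q$. Its value stays zero exactly when $B$ is zero after every round. So in the branch $\tau=1$, the final amplitude of the all-zero work state is the product (5). In the branch $\tau=0$, the work qubits remain zero. Thus $\langle X_\tau\rangle=F(z,y)$, and a Hadamard gate turns this into $\langle Z_\tau\rangle$.

Since $J>2^{q/16}$, each round has depth $O(J/q+\operatorname{poly}(q))=O(J/q)$. The cell therefore has depth
$$O(RJ/q)=O(K/q)=O(2^q/(qv)).$$

Finally, cell $g_0$ computes the bit $[g=g_0]\wedge\tau$ in depth $O(q)$. The parity of these bits, obtained by (R3), is the output. ∎

By Lemma 2(d), Lemma 4 also holds for odd circuits. Fix an absolute constant $\kappa\ge1$ such that the odd version uses at most $\kappa v$ qubits in total.

### A.4 Shattering Encoded Data

We say that a set is *shattered in depth $T$* if, for every labeling by $\pm1$, some odd circuit of depth at most $T$ makes $\langle Z_0\rangle$ nonzero with the prescribed sign at each point of the set.

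**Lemma 5.** *There is an absolute constant $\alpha>0$ with the following property. Suppose $u$ consecutive qubits encode $u$ distinct features, and $1\le q\le\alpha u$. Then some $2^q$ points are shattered in depth $O(u+2^q/(qu))$ on these qubits. Moreover, there is a fixed point $\boldsymbol x^*$ at which all the shattering circuits give $\langle Z_0\rangle=0$.*

*Proof.* Let $q+1$ features range over $\pm1$ and set the others to zero. After Hadamard gates, we have $q$ address bits, one switch bit, and $u-q-1$ clean qubits. Apply Lemma 4 with $v=\lfloor\alpha u\rfloor$. If the switch is off, add a fresh uniformly random bit to the output, which makes its expectation zero. For small $\alpha$ there are enough clean qubits to apply Lemma 2(d). Move the output to position zero. The shattered points are those with the switch on, and $\boldsymbol x^*$ is any of the points with the switch off. ∎

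Boolean inputs supply at most $2^d$ points. The next proposition reaches a constant fraction of the full dimension.

**Proposition 6.** *There is an absolute constant $c_0>0$ with the following property. Suppose $w=kd$ consecutive qubits hold $k$ copies of each of $d$ features, and $N$ is an integer with $2\le N\le c_0D(k)^d$. Then some $N$ points are shattered, on these qubits, in depth*
$$O\Big(w+\frac N{w\log N}\Big).\tag{6}$$

We treat $k\ge k_0$ and $k<k_0$ separately. The absolute constant $k_0$ is fixed in the first case, and $c_0\le1/48$ is fixed afterwards. Write $D=D(k)$.

#### A.4.1 Many Copies of Each Feature

Let $k\ge k_0$, with $k_0$ sufficiently large.

*Step 1: making room.* Reserve one copy of feature 0 as a reference qubit $\mathsf r$. Feature $i$ then has $k'_i$ copies left, where $k'_0=k-1$ and $k'_i=k$ for $i\ge1$. We construct a unitary $U$ on these copies. We analyze it when the copies of feature $i$ share an arbitrary pure state with Bloch vector $\boldsymbol r_i$, which need not lie on the curve (2).

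For each feature, form blocks of 63 copies, leaving between 6 and 68 copies loose. The state of a block lies in the 64-dimensional symmetric subspace. Apply to each block a fixed unitary that sends the symmetric basis state with $j$ factors $|-\rangle$ and $63-j$ factors $|+\rangle$ to $|j\rangle|0\rangle^{\otimes57}$. At most
$$6w/63+68d\le w/8$$
qubits now carry data, and the others are clean.

Steps 2 and 3 describe a line circuit on the data and at most $w/5$ clean qubits. Since $2(w/8+w/5)\le w-1$, Lemma 2(d) executes it as an odd circuit that does not involve $\mathsf r$. We describe it in terms of measurements and random bits. All measurements are deferred, since the measured registers are afterwards used only as controls. Random bits come from Hadamard gates.

*Step 2: interpolation in each feature.* Measure six loose copies of feature $i$, each in a Pauli basis selected by two random bits so that $X$, $Y$ and $Z$ all have positive probability. Measure the other loose copies in the $X$ basis. By (R3), add their minus outcomes to the block values $j$. The sum is binomial with parameters $k'_i-6$ and $(1-\xi)/2$, and it is independent of the six other measurements.

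The sum, together with the six bases and outcomes, forms a record $o_i$ of $\log k+O(1)$ bits. Binomial probabilities span all polynomials in $\xi$ of degree at most $k'_i-6$. Hence the functions $\Pr(o_i\mid\boldsymbol r_i)$ span all products
$$\xi^j\,g(\xi,\eta,\zeta),\qquad j\le k'_i-6,\quad \deg g\le6.\tag{7}$$

For $i\ge1$, the products (7) include every basis monomial of Lemma 1. Choose an interpolation set of $n_i=D$ points. For $0\le a<n_i$, let $e_{i,a}$ be a function in the span of (7) that equals one at point $a$ and zero at the other points.

For $i=0$, choose $n_0=\lfloor(k-6)/2\rfloor$ points in $(0,1)$. Their $\xi$ values and the negatives of these values are $2n_0$ distinct numbers. Let $e_{0,a}$ be the polynomial in $\xi$ of degree at most $2n_0-1\le k-7$ that equals one at the $\xi$ value of point $a$ and zero at the other $2n_0-1$ numbers. It also lies in the span of (7).

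We can thus choose numbers $C_i(a,o)\in[-1,1]$ and $\lambda_i>0$ with
$$\sum_oC_i(a,o)\Pr(o\mid\boldsymbol r_i)=\lambda_ie_{i,a}(\boldsymbol r_i).$$
Set $C_i(a,o)=0$ for $a\ge n_i$. Draw a uniform integer $a_i$ of $\lceil\log n_i\rceil$ bits. By Lemma 3, produce a sign $\sigma_i$ with conditional mean $C_i(a_i,o_i)$. This table has $O(k^2)$ entries. Taking the width parameter to be a small constant multiple of $k$, the whole step uses at most $k/10$ clean qubits and depth $O(k)$ for each feature.

*Step 3: the label table.* Put $q=\lceil\log N\rceil$ and
$$I(\boldsymbol a)=\sum_ia_i\prod_{j<i}n_j.$$
Compute $I(\boldsymbol a)\bmod2^q$ by (R3). By Lemma 4, produce a sign $\sigma$ with conditional mean $t(I(\boldsymbol a)\bmod2^q)$, where $t$ has any prescribed signs. Take the width parameter $v$ to be a small constant multiple of $w$, so that this step uses at most $w/10$ clean qubits. The condition $q\le v$ holds for large $k_0$, because $q\le d\log(12k)+1$. Output $\sigma\prod_i\sigma_i$.

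This step has depth $O(w+q^3+2^q/(qw))$. That is within (6), since
$$w+\frac N{w\log N}\ge2\sqrt{N/\log N}=\Omega(q^3).$$

The pairs $(a_i,\sigma_i)$ are independent, and given $\boldsymbol a$ the sign $\sigma$ is independent of all the $\sigma_i$. The output therefore has mean
$$F(\boldsymbol r)=\lambda\sum_{\boldsymbol a:\ a_i<n_i}t\big(I(\boldsymbol a)\bmod2^q\big)\prod_ie_{i,a_i}(\boldsymbol r_i)\tag{8}$$
for some $\lambda>0$.

*Step 4: execution by an odd circuit.* Move $\mathsf r$ once along the line and execute the gates of Step 1 by Lemma 2(c). Each block needs boundedly many gates and swaps, so this takes depth $O(w)$. The rest of $U$ consists of odd rotations and permutations, which commute with $\mathcal T$. The complete odd circuit therefore implements $\widehat U$, in depth (6).

Let $p\ge1/2$ be the probability of $|0\rangle$ in the state $|\psi(x_0)\rangle$ of $\mathsf r$. Since $\mathcal T$ reverses Bloch vectors and changes the sign of $Z_{\rm out}$, the actual output has mean
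$$pF(\boldsymbol r)-(1-p)F(-\boldsymbol r).$$
On the product grid of the chosen points, the second term vanishes by the choice of $e_{0,a}$. By (8), the value at the grid point indexed by $\boldsymbol a$ is $p\lambda\,t(I(\boldsymbol a)\bmod2^q)$.

Since $n_0\ge k/4\ge D/48$, the grid has $n_0D^{d-1}\ge N$ points. The $N$ points with $I(\boldsymbol a)<N$ have distinct addresses. After the output is moved to position zero, they are shattered.

#### A.4.2 Few Copies of Each Feature

Let $k<k_0$, so that $D\le12k_0$ and $w=\Theta(d)$. By taking $c_0$ small, we may assume that $d$ exceeds any given absolute constant and that $N\le D^{d-2}/2$.

If $\lceil\log N\rceil\le\alpha d$, apply Lemma 5 to one copy of each feature. Otherwise $\log N=\Theta(d)$, and it suffices to achieve depth $O(N/d^2)$. Put $q=\lfloor\alpha'd\rfloor$, where the absolute constant $\alpha'>0$ is small enough that
$$2^q\le N,\qquad \kappa q\le\frac{d-2}{2D}.$$
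Set $x_0=x_1=0$. This gives two clean qubits, a reference $\mathsf r$ and a probe $\mathsf p$. Below, $|\Psi\rangle$ denotes the state encoding the other $d-2$ features.

*Step 1: cubes in a grid.* The evaluations at $1,-1,0$ are independent on the span of $1,\xi,\zeta$. Extend these three points to an interpolation set $\Gamma$ for $V_k$. Call a point of $\Gamma^{d-2}$ *good* if at least $q$ of its coordinates lie in $\{\pm1\}$ and at least $\kappa q$ equal zero. For a uniformly random point, these two counts have means $2(d-2)/D$ and $(d-2)/D$. By Chebyshev's inequality, at least half of the points are good when $d$ is large.

In a good point, call the first $q$ coordinates lying in $\{\pm1\}$ *free*, and call the other coordinates *fixed*. Changing the signs of the free coordinates generates a cube of $2^q$ good points, and these cubes partition the good points. Select $\lceil N/2^q\rceil$ cubes. We shatter their union.

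*Step 2: a triangular system.* Give $\pm1$ level zero, give $0$ level one, and give the other points of $\Gamma$ level two. On $k$ qubits define
$$E_{\pm1}=(|\pm\rangle\langle\pm|)^{\otimes k},\qquad E_0=(2|+\rangle\langle-|)^{\otimes k}.$$
For each other $y\in\Gamma$, choose $E_y$ with expectation one at $y$ and zero on the rest of $\Gamma$. In all cases, $E_y$ has expectation one at $y$, and expectation zero at each other point of $\Gamma$ whose level is at most that of $y$.

The level of a grid point is the sum of the levels of its coordinates. It is constant on each cube $Q$, and we denote it there by $\ell(Q)$.

Fix a labeling. For each selected cube $Q$, the odd version of Lemma 4 with $v=q$ gives a circuit $T_Q$ of depth $O(q+2^q/q^2)$. It reads a function $t_Q$ whose signs are the labels on $Q$. Define
$$A_Q=\Big(\sum_at_Q(a)\,|a\rangle_X\langle a|\Big)\otimes\bigotimes_{i\text{ fixed}}E_{y_i},$$
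where the $y_i$ are the fixed coordinates of $Q$. The first factor acts in the $X$ basis on one copy of each free feature, and as the identity on their other copies. At the point of $Q$ with address $a$, we have $\langle A_Q\rangle=t_Q(a)$.

Suppose $\langle A_Q\rangle\ne0$ at a grid point of level at most $\ell(Q)$. At every fixed position $i$, the coordinate of this point either equals $y_i$ or has a higher level than $y_i$. At the free positions, $Q$ already has the lowest level. Comparing total levels shows that the point lies in $Q$.

Consequently, on a given cube, the only other cubes that contribute have strictly lower level. For sufficiently large $\Lambda$, the operator
$$\mathcal A=\sum_Q\Lambda^{\ell(Q)}A_Q$$
therefore has $\operatorname{Re}\langle\mathcal A\rangle$ nonzero and of the prescribed sign at all selected points.

*Step 3: decomposing $A_Q$.* Let $T_Q$ take its address from the chosen copies of the free features. Take its work qubits from features fixed at zero, of which there are enough because $Q$ consists of good points. Including the permutations that gather these qubits and return them, $T_Q$ has depth $O(2^q/d^2)$. Since it reads $t_Q$,
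$$\langle0|_{\rm work}\,T_Q^\dagger Z_{\rm out}T_Q\,|0\rangle_{\rm work}=\sum_at_Q(a)|a\rangle\langle a| .$$
This gives the operator identity
$$A_Q=B^\dagger\,T_Q^\dagger Z_{\rm out}T_Q\,B',\tag{9}$$
where $B$ and $B'$ are the following tensor products.

- On each address qubit, both are the Hadamard gate.
- On each work qubit, $B=|0\rangle\langle+|$ and $B'=2|0\rangle\langle-|$.
- On the remaining qubits, $B$ is the identity and $B'$ is the corresponding factor of $A_Q$.

Partition the features into $O(1)$ groups, each occupying at most $q/4$ qubits. Both $B$ and $B'$ factor over these groups. By the singular value decomposition, every square matrix is a real multiple of a sum of two unitaries. Applying this within each group in (9), we obtain
$$\mathcal A=\sum_j\lambda_jA_j,\qquad A_j=U_j^\dagger\,T_{Q_j}^\dagger Z_{\rm out}T_{Q_j}\,U'_j ,$$
with real $\lambda_j$ and $O(N/2^q)$ terms. Each $U_j$ and $U'_j$ is a tensor product of unitaries on the groups.

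*Step 4: adding the terms to first order.* Put
$$S_j=T_{Q_j}\big(|0\rangle\langle0|_{\mathsf p}\otimes U_j+|1\rangle\langle1|_{\mathsf p}\otimes U'_j\big).$$
The factor in parentheses is a product of $O(1)$ unitaries on at most $q/4+1$ qubits each. Every unitary on $s$ qubits has an exact line circuit of size $O(4^s)$ without auxiliary qubits [12, Theorem 1]. Using the clean reference $\mathsf r$ and Lemma 2(b,c), each of these gates costs odd depth $O(d)$. Thus $S_j$ and its inverse can be executed in odd depth
$$O\big(d\,2^{q/2}+2^q/d^2\big)=O(2^q/d^2).$$

The same bound holds for $e^{i\epsilon\lambda_jH_j}=S_j^\dagger e^{i\epsilon\lambda_jX_{\mathsf p}Z_{\rm out}}S_j$, where
$$H_j=S_j^\dagger X_{\mathsf p}Z_{\rm out}S_j=|0\rangle\langle1|_{\mathsf p}\otimes A_j+|1\rangle\langle0|_{\mathsf p}\otimes A_j^\dagger .$$
The product of these exponentials over all $j$ has depth $O(N/d^2)$, whatever the value of $\epsilon$. With everything else fixed and $\epsilon\to0$, it maps $|0\rangle_{\mathsf p}|\Psi\rangle$ to
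$$|0\rangle_{\mathsf p}|\Psi\rangle+i\epsilon|1\rangle_{\mathsf p}\mathcal A^\dagger|\Psi\rangle+o(\epsilon).$$
Hence
$$\langle Y_{\mathsf p}\rangle=2\epsilon\operatorname{Re}\langle\mathcal A\rangle+o(\epsilon).$$
There are finitely many selected points, so a small $\epsilon>0$ gives the prescribed strict sign at all of them. Rotate the probe and move it to position zero, so that $Z_0$ measures $Y_{\mathsf p}$. This completes the proof of Proposition 6. ∎

### A.5 The Lower Bound and the Saturation Depth

**Proof of the lower bound in Theorem 1.** Apply $R_Y(-\pi/2)$ to every qubit in the first layer and set all other angles to zero. Then $f=\sum_i\gamma_ix_i^3$, which shatters the $d$ standard basis vectors. So $d_{VC}\ge d$. For bounded $L$ we have $\Phi=O(d)$, and we may therefore assume that $L$ exceeds any given absolute constant.

By Lemma 2(a), the circuits of Lemma 5 and Proposition 6 are HEA circuits. Let $C\ge1$ bound the constants in their HEA depths, and put $u=\lfloor L/(2C)\rfloor=\Theta(L)$.

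*Case 1: $u\le d$.* Divide the first $d$ qubits into $\lfloor d/u\rfloor$ blocks of length $u$, ignoring any remainder. Put $q=\lfloor\log(u^2\log u)\rfloor$. For large $u$ we have $q\le\alpha u$ and $2^q/(qu)\le u$. So the circuits of Lemma 5 run in parallel on all blocks within depth $2Cu\le L$.

Give weight one to the first qubit of each block and weight zero to the others. Consider the data points in which one block holds one of its $2^q$ shattered points, every other block holds $\boldsymbol x^*$, and any remaining features are zero. At each such point only one block contributes to $f$, so these points are shattered. Therefore
$$d_{VC}\ge\lfloor d/u\rfloor2^q=\Omega(dL\log2L)=\Omega(\Phi),$$
where the last step uses $L=O(d)$.

*Case 2: $u>d$.* Put $k=\min(m,\lfloor u/d\rfloor)$ and $w=kd$. Then $\min(n,u/2)\le w\le u$, and the first $w$ qubits hold $k$ copies of each feature. Let
$$N=\big\lfloor\min\{c_0D(k)^d,\ wu\log u\}\big\rfloor .$$
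If $N\ge2$, then $N/(w\log N)\le u$. This is immediate for $N\le u$, and otherwise it follows from $\log N\ge\log u$. Proposition 6 then shatters $N$ points within depth $2Cu\le L$. If $N<2$, use $d_{VC}\ge1$. Since $d<L$, in both situations
$$d_{VC}=\Omega\big(\min\{D(k)^d,\ L\min(n,d+L)\log2L\}\big).\tag{10}$$

If $k=m$, then $D(k)\ge D(\mu)$ and we are done. Otherwise $kd\ge u/2$, and we use (3).

- If $d\le2$, then $D(k)=\Omega(L)$ and $D(\mu)=O(L)$. Hence $D(k)^d=\Omega(D(\mu)^d)$.
- If $d\ge3$, then $D(k)^d\ge(u/2)^3=\Omega(L^2\log2L)$, which is at least the order of the second term in (10).

In each case (10) gives $d_{VC}=\Omega(\Phi)$. ∎

**Proof of Corollary 3.** First let $d\le2$. If $L\ge n$, then $\mu=m$ and the second term of $\Phi$ is at least $n^2=\Omega(M)$. If $L\le\varepsilon n$, then $\mu\le3L\le6\varepsilon m$. By (3), $D(\mu)\le18\varepsilon D(m)$, and so $\Phi\le18\varepsilon M$.

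Now let $d\ge3$. By (3), $M\ge n^3$. Since $\log M\le2M^{1/3}$, we get $L_*\ge M^{1/3}/2\ge n/2$. If $L\ge L_*$, then
$$\mu=m,\qquad \min(n,d+L)\ge n/2,\qquad \log2L\ge\tfrac13\log M.$$
Thus $M/6\le\Phi\le M$, which proves part 1. If $L\le\varepsilon L_*$, the second term of $\Phi$ is at most $nL\log M\le\varepsilon M$, which proves part 2.

With $\varepsilon=1$, the last estimate also proves part 3 when $\mu=m$. When $\mu<m$, we have $\mu d\ge\max(d,2L)$. Then (3) gives $D(\mu)^d=\Omega(L(d+L)\log2L)$, so the second term again determines the order of $\Phi$. ∎
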